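\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times,cite}

\newcommand{\Real}{\mathbb R}
\newcommand{\LCP}{\mathrm{LCP}}
\newcommand{\inflow}{\operatorname{in}}
\newcommand{\outflow}{\operatorname{out}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Cut Argument for Lemke's Algorithm in\\ Continuous Shortest Path Interdiction Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{decentralized shortest path interdiction} (DSPI) game, several agents spend their budgets on lengthening the arcs of one network, each to delay its own adversary. Sreekumaran, Hota, Liu, Uhan and Sundaram showed that when interdiction is continuous, with positive linear costs, the equilibria are described by a linear complementarity problem that Lemke's algorithm solves. Their proof relies on a termination theorem for copositive matrices. We give a short direct proof for the same complementarity problem. The adversary's flow can only move toward higher node potentials, so adding the flow conservation equations over a level set of the potentials gives a cut identity. This identity bounds the iterates and leaves no room for a secondary ray. The proof allows any positive covering vector and any nonnegative initial arc lengths, and it handles degeneracy by the lexicographic rule.
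\end{abstract}

\section{Introduction}

In shortest path interdiction, a defender with a limited budget lengthens the arcs of a network, and an adversary then takes a shortest route to its target. With one defender and continuous decisions the problem is a linear program \cite{FH}, while discrete decisions lead to integer programs \cite{IW}. Sreekumaran et al.\ \cite{SHLUS} introduced \emph{decentralized shortest path interdiction} (DSPI) games, in which several defenders act independently on the same network. Their main result is that an equilibrium of the continuous game can be computed by applying Lemke's algorithm \cite{Lemke} to the linear complementarity problem $\LCP(q,M)$ formed by the agents' optimality conditions.

The difficulty in such a result is that Lemke's algorithm may leave along an unbounded edge, called a secondary ray, without finding a solution. This is commonly excluded through conditions on the matrix $M$ and the vector $q$; see \cite{Eaves,CPS,AV}. The proof in \cite{SHLUS}, which is the only one known to us, is of this kind and has three parts. Lemma~1 there evaluates the quadratic form of $M$ and shows that $M$ is copositive. Lemma~2 studies the homogeneous problem $\LCP(0,M)$ and shows that $q$ lies in the dual cone of its solution set. Theorem~1, quoted from Cottle, Pang and Stone \cite[Theorem~4.4.13]{CPS}, then excludes the ray under a nondegeneracy hypothesis.

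Complementary pivoting has also been used for other equilibrium problems on networks, by Asmuth, Eaves and Peterson \cite{AEP} and by Meunier and Pradeau \cite{MP}. For markets, Garg et al.\ \cite{GMSV} exclude secondary rays by reasoning directly about the model, and so obtain existence of equilibria without a fixed point theorem. We follow that general plan. Our tool, adding conservation equations over a set of nodes selected by their potentials, is a standard one in network flow theory \cite{FF}.

The contribution of this work is a proof in which a single lemma about cuts takes the place of all three parts above. It needs no quadratic form, homogeneous problem or dual cone, and its only computation is a sum of linear equations. From \cite{SHLUS} we keep the complementarity formulation and the step of adding arc constraints along a path. The only outside result we use is linear programming duality. The general pivoting argument that underlies every use of Lemke's algorithm is recalled in the appendix.

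The paper proceeds as follows. Section~2 defines the game and its complementarity problem. Section~3 proves the lemma and the theorem, and then applies the same argument to a variant whose matrix is not copositive. Section~4 concludes.

\section{Decentralized Shortest Path Interdiction Games}

\subsection{Formulation}\label{sec:model}

Let $G=(V,A)$ be a finite directed network and $\mathcal F=\{1,\dots,F\}$ a set of agents. Arc $a$ has initial length $d^0_a\ge0$. Agent $f$ has a budget $b^f\ge 0$ and unit costs $c^f_a>0$. Its adversary travels from a node $s^f$ to a node $t^f\ne s^f$, and the set $P^f$ of $s^f$-$t^f$ paths is nonempty. These assumptions are in force throughout.

A strategy of agent $f$ is a vector $x^f\in\Real^A_+$ with $c^f\cdot x^f\le b^f$. Under a profile $x=(x^1,\dots,x^F)$, the arc lengths and the payoff of agent $f$ are
\[
d_a(x)=d^0_a+\sum_{g\in\mathcal F}x^g_a,
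\qquad
\theta^f(x)=\min_{p\in P^f}\sum_{a\in p}d_a(x).
\]
The profile is a (pure Nash) \emph{equilibrium} if no agent can raise its payoff by changing only its own strategy.

\subsection{Linear Complementarity Formulation}

A vector $w\in\Real^N$ solves $\LCP(q,M)$ if $0\le w\perp q+Mw\ge0$; that is, both vectors are nonnegative and $w_i(q+Mw)_i=0$ for all $i$. We call $(q+Mw)_i$ the \emph{row} of the variable $w_i$.

For the DSPI game, $w$ has one block $w^f=(x^f,y^f,\lambda^f,\beta^f)$ for each agent. Here $y^f$ is a vector of node potentials, $\lambda^f$ is a flow on the arcs, and $\beta^f$ is a price on the budget. For a node or a set of nodes $S$, let $\inflow^f(S)$ and $\outflow^f(S)$ be the totals of $\lambda^f$ over the arcs entering and leaving $S$. Let $[\,\cdot\,]$ be $1$ if the enclosed statement is true and $0$ otherwise. Written row by row, the problem $\LCP(q,M)$ of \cite{SHLUS} asks that, for all $f\in\mathcal F$,
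\begin{subequations}\label{lcp}
\begin{align}
0\le x^f_a &\ \perp\ \beta^f c^f_a-\lambda^f_a\ge0 &&\forall a\in A,\label{rx}\\
0\le y^f_v &\ \perp\ \inflow^f(v)-\outflow^f(v)+[v=s^f]-[v=t^f]\ge0 &&\forall v\in V,\label{ry}\\
0\le \lambda^f_{uv} &\ \perp\ d_{uv}(x)+y^f_u-y^f_v\ge0 &&\forall (u,v)\in A,\label{rl}\\
0\le \beta^f &\ \perp\ b^f-c^f\cdot x^f\ge0.\label{rb}
\end{align}
\end{subequations}
We first recall why this system describes the equilibria.

\begin{proposition}\label{equiv}
A profile $x$ is an equilibrium if and only if it extends to a solution of \eqref{lcp}.
\end{proposition}

\begin{proof}
Fix the strategies of the agents other than $f$. By linear programming duality, block $f$ of \eqref{lcp} holds for some $(\lambda^f,\beta^f)$ exactly when $(x^f,y^f)$ is optimal for
\[
\max_{x^f,\,y^f\ge0}\ \bigl\{\,y^f_{t^f}-y^f_{s^f}\ :\ y^f_v-y^f_u\le d_{uv}(x)\ \ \forall (u,v)\in A,\quad c^f\cdot x^f\le b^f\,\bigr\}.
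\]
For a fixed strategy $x^f$, the maximum over $y^f$ is $\theta^f(x)$. Indeed, adding the constraints along a shortest path gives this upper bound, and $y^f_v=\min\{\operatorname{dist}(s^f,v),\theta^f(x)\}$ attains it, with distances measured by $d(x)$. So the optimal vectors $x^f$ are exactly the best responses.
\end{proof}

\section{Computing a Nash Equilibrium}

\subsection{Lemke's Algorithm}

Fix a \emph{covering vector} $e>0$, where strict inequalities between vectors are meant entrywise. We break ties by the lexicographic rule, which amounts to adding $\eta=(\epsilon,\epsilon^2,\dots,\epsilon^N)$ to $q$ for a sufficiently small $\epsilon>0$. On a run without ties this changes no pivot. The algorithm moves along edges of the polyhedron
\[
Q=\{(w,z)\in\Real^N_+\times\Real_+ :\ q+\eta+ze+Mw\ge0\},
\]
and visits only \emph{complementary} points, meaning those at which $w$ solves $\LCP(q+\eta+ze,M)$. It comes in along the \emph{primary ray}, which consists of all points of $Q$ with $w=0$. It leaves each vertex with $z>0$ by the complementary edge on which it did not arrive. An unbounded complementary edge other than the primary ray is a \emph{secondary ray}.

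The following standard fact \cite{Lemke,Eaves} assumes nothing about $M$. Its proof is in Appendix~\ref{app}.

\begin{proposition}\label{pivot}
For any square matrix $M$, any $q\not\ge0$ and any $e>0$, the algorithm ends after finitely many pivots, either on a secondary ray or at a vertex with $z=0$. In the second case, setting $\epsilon=0$ in the final basic solution gives a solution of $\LCP(q,M)$.
\end{proposition}

\subsection{Bounding the Iterates}

We now return to the system \eqref{lcp}. At every point that the algorithm visits, $q$ has been shifted by a positive vector. The next lemma uses only this fact.

\begin{lemma}\label{cut}
Let $\delta>0$, and let $w$ solve $\LCP(q+\delta,M)$. If $w^f\ne0$ for an agent $f$, then $\min_i\delta_i\le1$ and
\[
0=y^f_{s^f}\le y^f_v\le y^f_{t^f}\quad\forall v\in V,
\qquad
\lambda^f_a\le1\quad\forall a\in A,
\qquad
\beta^f\le 1/\min_a c^f_a .
\]
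\end{lemma}

\begin{proof}
We drop the superscript $f$, except on $x^f$. Whenever $w_i>0$, its row in \eqref{lcp} equals $-\delta_i$ and so is negative. Hence \eqref{rb}, \eqref{rx} and \eqref{rl} give
\begin{equation}\label{chain}
\beta>0\ \Rightarrow\ x^f\ne0,
\qquad
x^f_a>0\ \Rightarrow\ \lambda_a>\beta c_a,
\qquad
\lambda_{uv}>0\ \Rightarrow\ y_v>y_u .
\end{equation}
As $w^f\neq0$, these implications show that some node $v$ has $y_v>0$. For any such node, consider the level set $S=\{u\in V: y_u\ge y_v\}$. By the last implication, no flow leaves $S$. All potentials in $S$ are positive, so adding the rows \eqref{ry} over $S$ gives
\begin{equation}\label{identity}
\inflow(S)+\delta(S)=[t\in S]-[s\in S],
\end{equation}
where $\delta(S)>0$ is the sum of the entries of $\delta$ in these rows. The left side is positive. Therefore $t\in S$, $s\notin S$, and both sides equal $1$.

The claims can now be read off. Since $t\in S$ and $s\notin S$, every node $v$ of positive potential has $y_v\le y_t$ and differs from $s$. Since $\delta(S)\le1$, some entry of $\delta$ is at most $1$. An arc $(u,v)$ with positive flow enters the level set of $v$, so $\lambda_{uv}\le1$. Finally, if $\beta>0$, then \eqref{chain} gives an arc $a$ with $\beta c_a<\lambda_a\le1$.
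\end{proof}

\begin{theorem}\label{main}
For every continuous DSPI game as in Section~\ref{sec:model} and every covering vector $e>0$, Lemke's algorithm with the lexicographic rule finds a solution of \eqref{lcp} in finitely many pivots. The $x$-part of this solution is an equilibrium.
\end{theorem}

\begin{proof}
The vector $q$ has the entry $-1$ in the row of $y^f_{t^f}$, so Proposition~\ref{pivot} applies. By Propositions~\ref{equiv} and~\ref{pivot}, it suffices to show that there is no secondary ray. Such a ray meets the primary ray in at most one point. It is therefore enough to show that the complementary points with $w\ne0$ form a bounded set.

Apply Lemma~\ref{cut} at these points, with $\delta=\eta+ze$. It bounds every $\lambda^f$ and $\beta^f$, and it gives $z\le1/\min_i e_i$. Thus all entries of $\delta$ are at most a constant $\Delta$, and every row of \eqref{lcp} is at least $-\Delta$. The rows \eqref{rb} give $c^f\cdot x^f\le b^f+\Delta$ for all $f$, which bounds $x$. Adding the rows \eqref{rl} along a fixed path $p\in P^f$ then bounds the potentials:
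\[
0\le y^f_v\le y^f_{t^f}-y^f_{s^f}\le\sum_{a\in p}\bigl(d_a(x)+\Delta\bigr).\qedhere
\]
\end{proof}

In particular, an equilibrium exists. If the data are rational, then the equilibrium found is rational, since it comes from a basic solution.

\subsection{Agents That Interfere with Each Other}

The proof is now complete. We add an example in which it still applies although the copositivity criterion does not.

\begin{example}\label{interfere}
Suppose that the adversary of agent $f$ sees the lengths
\[
d^f_a(x)=d^0_a+x^f_a+\sum_{g\ne f}\alpha^{fg}_a x^g_a ,
\]
with coefficients $\alpha^{fg}_a$ of either sign, and use $d^f$ in place of $d$ in $\theta^f$ and in \eqref{rl}. Assume that all budgets are positive and that all lengths are positive at every strategy profile. The vector $w$ with $\lambda^f_a=x^g_a=1$ and all other entries zero has $w^TMw=\alpha^{fg}_a$. So one negative coefficient destroys copositivity.

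Nevertheless, the conclusion of Theorem~\ref{main} holds for any $e>0$ with entries $d^0_a$ in the rows \eqref{rl} and $b^f$ in the rows \eqref{rb}. The only step to recheck is the last implication in \eqref{chain}, for which it suffices that $d^f_a(x)+zd^0_a>0$ on $Q$. By the budget rows of $Q$, the vector $x/(1+z)$ exceeds no budget by more than $\epsilon$. By compactness, all lengths remain positive at such vectors when $\epsilon$ is small. Hence $d^f_a(x)+zd^0_a=(1+z)\,d^f_a\bigl(x/(1+z)\bigr)>0$.
\end{example}

\section{Conclusions and Future Work}

We have derived the success of Lemke's algorithm on continuous DSPI games from the cut identity \eqref{identity}. Away from the primary ray, each adversary sends at most one unit of flow across any level cut, and its potentials are lowest at the source and highest at the target. The budgets then confine the algorithm to a bounded region.

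The argument gives no polynomial bound on the number of pivots, and it does not address discrete interdiction. It would be interesting to know whether the structure in Lemma~\ref{cut} limits the number of pivots on special networks, and whether similar cut arguments apply to games of maximum flow or minimum cost flow interdiction.

\appendix

\section{Proof of Proposition~\ref{pivot}}\label{app}

This is the classical argument; see also \cite[Chapter~4]{CPS}. With slack variables $\sigma$, the polyhedron $Q$ is given by the $N$ equations $\sigma-Mw-ze=q+\eta$ in nonnegative variables. For a basis matrix $B$, the entries of $B^{-1}(q+\eta)$ are nonzero polynomials in $\epsilon$, because $B^{-1}$ has no zero row. So for all small $\epsilon>0$ the feasible bases are the same, and each vertex has exactly $N$ positive variables.

At a complementary vertex with $z>0$, exactly one pair $(w_i,\sigma_i)$ therefore has both members zero. Raising either member gives a complementary edge, and raising any other nonbasic variable violates complementarity. Such a vertex thus lies on exactly two complementary edges. The endpoint of the primary ray is a vertex of this kind, since $q+\eta\not\ge0$.

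The walk begins on an edge with only one endpoint, so the first vertex to be visited twice would lie on three complementary edges. Hence no vertex is repeated, and the walk ends on a secondary ray or at a vertex with $z=0$. In the second case the basis contains one member of each pair $(w_i,\sigma_i)$ and does not contain $z$. It is feasible for all small $\epsilon>0$, and hence for $\epsilon=0$, where it solves $\LCP(q,M)$. \qed

\end{document}
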